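# Renewable Variance Function Estimation with Streaming Data: The Optimal Tradeoff Between Memory and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the variance function of a nonparametric regression model can be estimated from a data stream when only $S$ bits are carried from one chunk to the next. For Hölder mean and variance functions, we find the minimax risk up to logarithmic factors, both at a point and for the whole curve, as a function of the sample size, chunk size, memory and number of passes. The lower bound holds for all smoothness indices and dimensions. It is attained under a uniform design, and under an unknown design if the dimension is at most two or the mean has smoothness at most one. With polylogarithmic resources, the optimal pointwise rate is the one stated by Hall and Carroll in 1989, which is known not to be optimal offline. Depending on the smoothness of the mean, matching the offline rate for the curve takes no extra memory, polynomially more memory, or as much memory as the whole sample.

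## 1 Introduction

### 1.1 Problem Setup and Challenges

This paper concerns the heteroscedastic regression model
$$Y=m(X)+\sigma(X)\varepsilon,\qquad X\in[0,1]^d, \tag{1}$$
where $\varepsilon$ is independent of $X$ and has mean zero, variance one and an unknown law. The target is the variance function $V=\sigma^2$, of Hölder smoothness $\beta$. The mean $m$, of Hölder smoothness $\alpha$, is an unknown nuisance.

The $n$ i.i.d. observations arrive in chunks $\mathcal D_1,\mathcal D_2,\dots$ of size $B$. A renewable algorithm holds a summary $T_t$, replaces it by $T_{t+1}=\mathcal R(T_t;\mathcal D_{t+1})$, and discards the chunk. The usual aim is *oracle comparability*, meaning the accuracy available to someone who holds all the data. This is trivial if the summary may contain the whole sample, so the real question is how large it must be. There are three difficulties.

First, the nuisance can be larger than the target. To estimate $V$ within $\delta$ from squared residuals, one must know $m$ within $\sqrt\delta$. That takes about $\delta^{-d/(2\alpha)}$ numbers, whereas $V$ takes $\delta^{-d/\beta}$.

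Second, offline methods remove a rough mean by differencing observations with nearby covariates. In a stream, such observations arrive far apart in time.

Third, counting the bits needed to write down the answer gives no useful lower bound for a single number such as $V(x_0)$.

### 1.2 Existing Works and Motivations

Renewable estimators that match their offline versions are known for linear and generalized linear models (Schifano et al. 2016; Luo and Song 2020). For model (1), Chen, Fang and Lin (2022) update kernel estimates of the conditional distribution function on a grid. A composite quantile then gives $\sigma$ up to a constant, which they calibrate through $E[W(X)\{Y^2-m^2(X)\}]$ with an estimate of $m$ plugged in. They take $d=1$, assume four derivatives, and find that the unknown mean is no real obstacle. We ask when this remains true, for any renewable method.

Offline, three rates have been studied for $d=1$. In root mean square error, each is $n^{-\beta/(2\beta+1)}$ plus a term due to the mean.

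- Hall and Carroll (1989) obtained the term $n^{-2\alpha/(2\alpha+1)}$ and stated that it is optimal.
- Wang et al. (2008) corrected this statement: the minimax term for equispaced designs is $n^{-2\alpha}$.
- Shen et al. (2020) showed that for random designs it is $n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$.

For a constant variance in higher dimensions, see Robins et al. (2008), Aronow and Lopatto (2026) and Dobriban et al. (2026). None of these works limits memory.

Under a memory limit, Zhang and Simon (2021) and Quan and Lin (2022) show that estimating the *mean* takes about as much space as storing the estimate. Diakonikolas et al. (2019) give memory bounds for the related problem of testing uniformity. Hadar et al. (2019) and Liu (2023) bound the communication two parties need to estimate a weak dependence.

### 1.3 Contributions and Article Frame

Theorem 4 gives the tradeoff between memory and accuracy. To our knowledge it is the first such result for variance functions. Its main features are as follows.

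1) *A lower bound for every algorithm.* It allows unlimited computation within a chunk and any number $p$ of passes. Apart from the space needed to hold the answer, only the product $pS$ matters.

2) *Three rates on one curve.* For a rough mean, the Hall–Carroll rate is the small-memory end of the tradeoff. The rate of Wang et al. is its corner, and the rate of Shen et al. is its large-memory end.

3) *The cost of oracle comparability.* The unknown mean costs no polynomial factor in memory exactly when $\alpha\ge d\beta/(2\beta+2d)$. Below this threshold, even one value $V(x_0)$ needs polynomial memory.

4) *An estimator that does not store the mean.* It measures the energy of $m$ at each resolution by watching a few random cells at a time.

Section 2 gives preliminaries, Section 3 the estimators and Section 4 the results. All proofs are in the Appendix. The paper reports no numerical experiments.

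### 1.4 Notations

The class $\mathcal H^s(L)$ consists of functions on $[0,1]^d$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of top order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Put
$$\kappa=\frac d{2\alpha},\qquad \mu=\frac d\beta .$$
We allow $\beta=\infty$, which means that $V$ is constant. Then $\mu=0$, and powers such as $S^{-1/\mu}$ are read as $0$.

We write $\lesssim$ and $\asymp$ for bounds up to constants, and $\lessapprox$ and $\approx$ for bounds up to powers of $\log n$. The constants and powers depend only on $(d,\alpha,\beta,L)$, and $n$ is assumed large in terms of these. KL denotes Kullback–Leibler divergence.

## 2 Preliminary

### 2.1 Renewable Algorithms

An algorithm with resources $(S,B,p)$ reads the chunks in their given order $p$ times. The streaming case is $p=1$. Between two readings it keeps only a summary in $\{0,1\}^S$. The update maps are arbitrary measurable functions, and may depend on the pass, the chunk index and an independent random seed. The estimate is a function of the final summary and the seed.

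The next lemma is the standard rectangle property of communication protocols.

**Lemma 1.** Run a deterministic algorithm on independent chunks. Cut the sequence of chunks into consecutive intervals, and let $\Pi$ list the summaries at all interval endpoints in all passes. Given $\Pi$, the data in different intervals are independent. The mutual information between $\Pi$ and the data in any one interval is at most $2pS$.

### 2.2 Local Polynomial Approximation

Divide $[0,1]^d$ into $M$ congruent dyadic cubes, called windows, and fix one window $\Omega$. Let $z(x)$ be the vector of monomials of degree less than $\beta$, in coordinates that map $\Omega$ onto $[0,1]^d$. If $\beta=\infty$, let $z=1$. For $V\in\mathcal H^\beta(L)$, Taylor's theorem gives a bounded vector $c_V$ with $\sup_\Omega|V-z^\top c_V|\lesssim M^{-1/\mu}$.

Both of our estimators have the form
$$\widehat V(x)=z(x)^\top\widehat G^{-1}\widehat g,\qquad x\in\Omega, \tag{2}$$
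clipped to $[0,L]$, with value $0$ if $\widehat G$ is singular.

**Lemma 2.** Let $G$ be a deterministic symmetric matrix whose eigenvalues are at least a constant $c_0>0$. If $E\|\widehat G-G\|^2+E\|\widehat g-Gc_V\|^2\le\epsilon^2$, then $E\{\widehat V(x)-V(x)\}^2\lesssim M^{-2/\mu}+\epsilon^2$ for all $x\in\Omega$.

## 3 Methodology

Let $Q$ be the law of $(X,Y)$ given $X\in\Omega$. Let $\mathcal C_j$ be the partition of $\Omega$ into $2^{jd}$ congruent cubes, called cells, with $\mathcal C_{-1}=\{\Omega\}$. Cells in $\mathcal C_j$ have volume $1/K_j$, where $K_j=M2^{jd}$. Fix a depth $J\ge0$ and write $K=K_J$. The constant $L$ is the bound in Assumptions 1 and 2 below.

### 3.1 Multilevel Probing Estimation

We first estimate $\theta(W)=E_Q[W(X)V(X)]$ for a weight $1\le W\le2$. Let $P_j$ be the orthogonal projection in $L_2(W\,dQ)$ onto piecewise polynomials on $\mathcal C_j$ of degree less than $\alpha$. Put $P_{-1}=0$ and $\Delta_j=P_jm-P_{j-1}m$. By Pythagoras' theorem,
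$$\theta(W)=E_Q[WY^2]-\sum_{j=0}^JE_Q[W\Delta_j^2]-E_Q[W(m-P_Jm)^2]. \tag{3}$$
We drop the last term and estimate each summand separately, in the spirit of multilevel Monte Carlo (Giles 2008).

**Packets.** Fix a cell of $\mathcal C_{j-1}$. Let $\psi$ be the basis for the range of $P_j$ on this cell formed by the rescaled monomials on its subcells in $\mathcal C_j$. Given a *packet* of $\ell=\lceil C_1\log n\rceil$ observations from the cell, start at $c=0$ and iterate
$$c\leftarrow c+\gamma\,W(X)\psi(X)\{Y-\psi(X)^\top c\}, \tag{4}$$
where the constant $\gamma>0$ satisfies $\gamma W\|\psi\|^2\le1$. Treat $P_{j-1}$ likewise. The difference of the two fits estimates $\Delta_j$ on the cell.

**Probes.** A *probe* at level $j$ starts from an anchor $X_0$ taken from the stream. It collects $2b_j$ packets from the cell of $\mathcal C_{j-1}$ that contains $X_0$. Averaging each half of the packets gives two estimates $\bar\Delta'$ and $\bar\Delta''$, and the probe outputs $W(X_0)\bar\Delta'(X_0)\bar\Delta''(X_0)$. A probe occupies $O(1)$ registers.

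Let $N=\lfloor n/(2LM)\rfloor$, $\Lambda=\lceil C_2\log^2n\rceil$ and $k_j=\#\mathcal C_{j-1}$. Here $C_1$, and then $C_2$, are large constants. Let $u_0=1$ and $u_j=K_j^{-1/\kappa}$ for $j\ge1$.

> **Algorithm 1** (input: $\Omega$, $W$, $J$ and an integer $R\ge1$)
>
> Use the first $N$ observations that fall in $\Omega$. Accumulate the mean of $W(X)Y^2$, and do the following in parallel for $j=0,\dots,J$.
>
> 1. Set $R_j=\min(R,k_j)$ and $b_j=\lfloor\min\{1/u_j,\ N/(\Lambda k_j)\}\rfloor$.
> 2. Cut the observations into rounds of length $\Lambda b_jk_j$, dropping the remainder.
> 3. In each round, use the first $R_j$ observations as anchors. Give each later observation to the first unfinished probe whose cell contains it, if there is one.
> 4. At the end of the round, add the probe outputs to a running total and erase the probes.
>
> Return $\widehat\theta(W)$, the mean of $W(X)Y^2$ minus the sum over $j$ of the average probe outputs.

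The *multilevel estimator* is (2), with $\widehat G$ the sample mean of $zz^\top$ and $\widehat g_i=\widehat\theta(1+z_i)-\widehat\theta(1)$.

### 3.2 Close-Pair Estimation

The second estimator is a blockwise form of the difference estimator of Shen et al. (2020). Cut the stream into blocks of $\tau\ge2$ observations. For every pair in the same block and the same cell of $\mathcal C_J$, put $\bar z=\{z(X)+z(X')\}/2$. Add $\bar z\bar z^\top$ to $\widehat G$ and $\bar z(Y-Y')^2/2$ to $\widehat g$.

When the design is known to be uniform, we use a projection kernel instead, as in Robins et al. (2008). Let $\mathcal K$ be the kernel of the $L_2(\Omega)$ projection onto piecewise polynomials on $\mathcal C_J$ of degree at most $\lceil\alpha\rceil+\deg z$. Take $\widehat G=M\int_\Omega zz^\top$. Let $\widehat g$ be the average of $\frac M2z(X)\mathcal K(X,X')(Y-Y')^2$ over all ordered pairs of distinct observations within blocks.

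If $\tau=B$, the blocks are the chunks and only the sums are stored. Otherwise, the observations of the current block that fall in $\Omega$ are buffered.

### 3.3 Use of Further Passes

In both estimators, observations interact only within a cell. With $p$ passes, we split the cells of each partition into $p$ groups of nearly equal size and treat one group per pass. If a probe is unfinished, the data run out, or the storage allowance is exceeded, the estimate on the window is set to $0$.

## 4 Theoretical Analyses

**Assumption 1.** $m\in\mathcal H^\alpha(L)$ and $V\in\mathcal H^\beta(L)$, where $0<\alpha<\infty$, $0<\beta\le\infty$ and $L\ge3$ are known.

**Assumption 2.** $X$ has an unknown density with values in $[1/L,L]$, and $E\varepsilon^4\le L$.

**Assumption 3.** The sample size $n$ is known, $B$ divides $n$, and $S\ge\log^4n$.

The design density need not be smooth.

### 4.1 Risk Bounds

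**Theorem 3.** Under Assumptions 1 and 2, the following hold for all $x\in\Omega$.

(i) If $K\le n/\log^3n$, the multilevel estimator uses $O((R/p+\log n)\log^2n)$ bits, and
$$E\{\widehat V(x)-V(x)\}^2\lessapprox M^{-2/\mu}+K^{-2/\kappa}+\frac Mn+\frac{K^2}{Rn^2}.$$

(ii) Let $K\le n^2$ and $2\le\tau\le n$. If $\alpha\le1$ or the design is known to be uniform, the close-pair estimator satisfies
$$E\{\widehat V(x)-V(x)\}^2\lesssim M^{-2/\mu}+K^{-2/\kappa}+\frac Mn+\frac{KM}{n\tau}.$$
It uses $O(\log n)$ bits if $\tau=B$, and $O((\tau/(pM)+\log n)\log n)$ bits if $\tau\le2K$.

### 4.2 The Minimax Tradeoff

Let $\mathfrak R_{\rm pt}$ and $\mathfrak R_{\rm int}$ be the minimax root mean square errors for $V$ at a fixed point $x_0$ and in $L_2([0,1]^d)$. The infimum is over algorithms with resources $(S,B,p)$, and the supremum is over models satisfying Assumptions 1 and 2. Define
$$r_n=n^{-1/(2+\mu)}+n^{-2/(2+\mu+\kappa)},$$
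$$\rho(\nu)=\min\Big\{(n^2pS)^{-\frac1{2+\nu+2\kappa}},\ \ (npS)^{-\frac1{2+\nu+\kappa}},\ \ (nB)^{-\frac1{2+\mu+\kappa}}\Big\}.$$
For $d=1$, $r_n$ is the offline rate of Shen et al. (2020).

**Theorem 4.** Let Assumptions 1–3 hold.

(i) For all $\alpha$, $\beta$ and $d$,
$$\mathfrak R_{\rm pt}\gtrapprox r_n+\rho(0),\qquad \mathfrak R_{\rm int}\gtrapprox r_n+S^{-1/\mu}+\rho(\mu).$$
This remains true if $X$ is known to be uniform and $\varepsilon$ is known to be normal.

(ii) Both bounds hold with $\approx$ if $d\le2$, if $\alpha\le1$, or if the design is known to be uniform.

(iii) In every case, the reverse inequalities hold with $\rho(\nu)$ replaced by $n^{-1/\kappa}+(n^2pS)^{-1/(2+\nu+2\kappa)}$.

The three entries of $\rho$ correspond to probing, buffered pairs and pairs within a chunk. By part (i), no algorithm beats the best of these three by more than a logarithmic factor.

**Corollary 5.** If $S$, $B$ and $p$ are bounded by a fixed power of $\log n$, then for all $\alpha$, $\beta$ and $d$,
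$$\mathfrak R_{\rm pt}\approx n^{-\beta/(2\beta+d)}+n^{-2\alpha/(2\alpha+d)}.$$

**Remark 1.** Take $d=B=p=1$ and $\alpha<\beta/(4\beta+2)$. As $S$ grows, $\mathfrak R_{\rm pt}$ starts at the Hall–Carroll rate and falls as $(n^2S)^{-\alpha/(2\alpha+1)}$. At $S=n^{4\alpha}$ it equals the rate $n^{-2\alpha}$ of Wang et al. It then falls as $(nS)^{-2\alpha/(4\alpha+1)}$ until it reaches the rate of Shen et al.

### 4.3 The Memory Needed for Oracle Comparability

**Corollary 6.** Let $B=p=1$, and let $e$ be the exponent in the table. In the last row, assume also that $\alpha\le1$ or that the design is known to be uniform. If $S\ge n^e$, the minimax risk is $\approx r_n$. If $S\le n^{e-\epsilon}$ for a fixed $\epsilon>0$, it exceeds $r_n$ by a power of $n$.

| Smoothness of the mean | $e$ at a point | $e$ for the curve |
|---|---|---|
| $\alpha\ge\frac{d\beta}{2\beta+2d}$ | $0$ | $\frac{\mu}{2+\mu}$ |
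| $\frac{d\beta}{4\beta+2d}\le\alpha<\frac{d\beta}{2\beta+2d}$ | $\frac{2\kappa-2-2\mu}{2+\mu}$ | $\frac{2\kappa-2-\mu}{2+\mu}$ |
| $\alpha<\frac{d\beta}{4\beta+2d}$ | $\frac{2+\kappa-\mu}{2+\kappa+\mu}$ | $1$ |

The setting of Chen, Fang and Lin (2022) lies in the first row. For an example in the second row, take $d=1$, $\beta=2$ and $\alpha=1/4$. Offline, the mean has no effect on the rate $n^{-2/5}$, and the estimate fits in about $n^{1/5}$ bits. A renewable algorithm needs about $n^{3/5}$ bits to reach this rate. That is still fewer than the $n^{4/5}$ needed to store $m$ accurately enough to form residuals.

**Remark 2.** A constant variance can be estimated offline at rate $n^{-1/2}$ for $\alpha\ge d/4$. Up to logarithms, the same rate is available in polylogarithmic memory exactly when $\alpha\ge d/2$. Between these thresholds it takes $S\approx n^{d/(2\alpha)-1}$. The same holds for the calibration constant $E[Y^2-m^2(X)]$, since the bound on $\widehat\theta(1)$ in Appendix B needs only that $V$ is bounded.

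**Remark 3.** We have not optimized the logarithmic factors. For $d\ge3$, $\alpha>1$ and an unknown design, parts (i) and (iii) of Theorem 4 do not always match. Some gap is to be expected, because a rough design can change even the offline rate when $1<\alpha<d/4$ (Aronow and Lopatto 2026).

## Appendix: Technical Proofs

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For an attainable value $\pi$, the event $\{\Pi=\pi\}$ is an intersection of one event per interval. That event says that, in each pass, the data of the interval carry the recorded summary at its left end to the recorded summary at its right end. This gives conditional independence. It also shows that the conditional law of an interval's data depends only on its $2p$ endpoint summaries, whose entropy is at most $2pS$. ∎

*Proof of Lemma 2.* On the event $\|\widehat G-G\|\le c_0/2$, use
$$\widehat G^{-1}\widehat g-c_V=\widehat G^{-1}\{(\widehat g-Gc_V)-(\widehat G-G)c_V\}.$$
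The complementary event has probability $O(\epsilon^2)$, and the error there is at most $L$. ∎

### B. Proof of Theorem 3

By Assumption 2, all population Gram matrices of rescaled monomials on windows and cells have eigenvalues bounded above and away from zero.

**Risk in (i).** The projection $P_j$ is therefore bounded in the supremum norm on each cell. It reproduces Taylor polynomials, so $\|m-P_jm\|_\infty^2\lesssim K_j^{-1/\kappa}$. Hence $\|\Delta_j\|_\infty^2\lesssim u_j$, and the last term of (3) is $O(K^{-1/\kappa})$.

In (4), let $c^*$ be the coefficient vector of the projection, and let $H$ be the conditional mean of $W\psi\psi^\top$ on the cell. After $\ell$ steps,
$$Ec=c^*-(I-\gamma H)^\ell c^*.$$
Also $\|I-\gamma W\psi\psi^\top\|\le1$, so $\|c\|\lesssim\sum_{i\le\ell}|Y_i|$. For large $C_1$, a packet thus estimates $\Delta_j(x)$ with bias at most $n^{-2}$ and second moment $O(\ell^2)$.

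The condition $K\le n/\log^3n$ ensures $b_j\ge1$. The two halves of a probe are independent given its anchor. So its output has mean $E_Q[W\Delta_j^2]+O(n^{-2})$, and its second moment is of order at most
$$(u_j+n^{-4}+\ell^2/b_j)^2\lesssim\ell^4/b_j^2 .$$

Each cell of $\mathcal C_{j-1}$ has $Q$-probability between $L^{-2}/k_j$ and $L^2/k_j$. By Chernoff's inequality and a union bound, the following hold with probability $1-O(n^{-3})$:

- the window receives at least $N$ observations;
- in each round, each cell receives $O(\log n)$ anchors;
- in each round, each cell receives at least $\Lambda b_j/(4L^2)$ further observations.

For large $C_2$, every probe then finishes. Off this event, supply fictitious observations for the purpose of the analysis. This changes the risk by $O(n^{-3})$.

Condition on the anchors and on the cell labels of all other observations. The assignment to probes is then fixed, and the assigned observations are independent draws from their cells. So the probe outputs at level $j$ are i.i.d. There are at least $R_jN/(2\Lambda b_jk_j)$ of them, and their average has variance
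$$\lessapprox\frac{1+k_j/R}{b_jN}\lessapprox\frac1N+\frac{k_j}{RN}\Big(u_j+\frac{k_j}N\Big). \tag{5}$$

For $j=0$ this is $O(M/n)$. For $j\ge1$ we have $k_j/N\lesssim K_j/n$ and $K_ju_j\le1+K^{1-1/\kappa}$. Moreover,
$$\frac{K^{1-1/\kappa}}{Rn}\le K^{-2/\kappa}+\frac{K^2}{Rn^2}.$$
So (5) is within the claimed bound. Minkowski's inequality over the $O(\log n)$ levels costs only logarithms. The sample means of $WY^2$ and $zz^\top$ have variance $O(M/n)$. Finally, $E_Q[zV]=Gc_V+O(M^{-1/\mu})$ with $G=E_Q[zz^\top]$, and Lemma 2 applies.

**Risk in (ii).** Let $\mathcal S$ be the event that two independent covariates lie in the same cell of $\mathcal C_J$. Then $P(\mathcal S)\asymp1/(KM)$. Divide $\widehat G$ and $\widehat g$ by $P(\mathcal S)$ times the number of pairs within blocks. This leaves (2) unchanged.

Put $G=E[\bar z\bar z^\top\mid\mathcal S]$. The two covariates are i.i.d. given their common cell, so $G\succeq\frac12E[zz^\top\mid\mathcal S]\succeq c_0I$. For $\alpha\le1$, on $\mathcal S$,
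$$E[(Y-Y')^2/2\mid X,X']=\bar z^\top c_V+O(M^{-1/\mu}+K^{-1/\kappa}).$$
Hence $E\widehat g=Gc_V+O(M^{-1/\mu}+K^{-1/\kappa})$.

For the uniform design, $\mathcal K1=1$ and $\mathcal Kz=z$ on $\Omega$. Therefore
$$E\widehat g=M\int_\Omega zV+M\int_\Omega\{zm-\mathcal K(zm)\}(m-\mathcal Km).$$
Each factor in the last integral is $O(K^{-1/(2\kappa)})$, which gives the same bias bound with $G=M\int_\Omega zz^\top$.

In both cases, the random quantities are averages of $\lfloor n/\tau\rfloor$ independent U-statistics. Their symmetrized kernels are bounded by a constant times $KM(1+Y^2+Y'^2)1_{\mathcal S}$. Such a kernel has second moment $O(KM)$. Its conditional mean given one observation has second moment $O(M)$. Hoeffding's variance formula gives
$$\text{variance}\lesssim\frac\tau n\Big(\frac M\tau+\frac{KM}{\tau^2}\Big),$$
and Lemma 2 applies.

**Memory.** In a round of Algorithm 1, one group of cells receives at most $L^2(R/p+1)$ anchors in expectation. In a block with $\tau\le2K$, one group receives $O(\tau/(pM)+1)$ observations in expectation. By Chernoff's inequality, all these counts are $O(R/p+\log n)$ and $O(\tau/(pM)+\log n)$, respectively, with probability $1-O(n^{-3})$.

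With the same probability, all $|Y_i|\le n$. The computation of $\widehat G$ and $\widehat g$ then consists of polynomially many operations on polynomially bounded numbers. Apart from summation, its only recursion is (4), which is nonexpansive. Registers of $O(\log n)$ bits therefore give both quantities within $n^{-2}$. Algorithm 1 has $O(\log n)$ levels, so the memory bounds follow. ∎

### C. Two Correlation Inequalities

The first lemma limits what two parties can learn about an inner product. For symmetric bits and Gaussians, bounds of this kind are due to Hadar et al. (2019). The gain for sparse coordinates parallels Liu (2023). Conditioning on a prefix of one vector and a suffix of the other is a device from information complexity (Barak et al. 2013).

**Lemma 7.** Let $U$ and $U'$ be independent random vectors in $[-a,a]^k$. Suppose each has centered, uncorrelated coordinates of variance at most $v$. Let $\Pi$ be finite-valued, with $U$ and $U'$ also independent given $\Pi$. Then, for any product probability measures $\mathsf P$ and $\mathsf P'$ on $\mathbb R^k$,
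$$E\big(E[\langle U,U'\rangle\mid\Pi]\big)^2\le112\,a^2v\;E\big\{{\rm KL}(P_{U|\Pi}\|\mathsf P)+{\rm KL}(P_{U'|\Pi}\|\mathsf P')\big\}.$$

*Proof.* By scaling, take $a=1$. Let $x_c$ and $q_c$ be the first two moments of $U_c$ given $(\Pi,U_{<c})$. Let $x_c'$ and $q_c'$ be those of $U'_c$ given $(\Pi,U'_{>c})$. Put $\bar q_c=EU_c^2$ and $\bar q'_c=EU_c'^2$. The two independence assumptions give
$$E[q_cq_c']=E[U_c^2U_c'^2]=\bar q_c\bar q'_c. \tag{6}$$

*Step 1: reduction to one coordinate.* Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $U$ and $U'$ given $\Pi$. Conditional independence gives ${\rm Var}(\langle U,U'\rangle\mid\Pi)\ge{\rm tr}(\Sigma\Sigma')$.

Apply Gram–Schmidt to $U$ in increasing order and to $U'$ in decreasing order. This gives $\Sigma=FF^\top$ and $\Sigma'=F'F'^\top$, with $F$ lower triangular and $F'$ upper triangular. Here $F_{cc}^2$ is the error variance, given $\Pi$, of the best affine predictor of $U_c$ from $U_{<c}$. So $F_{cc}^2\ge E[q_c-x_c^2\mid\Pi]$, and similarly for $F'$. Since $F^\top$ and $F'$ are both upper triangular,
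$${\rm tr}(\Sigma\Sigma')=\|F^\top F'\|_{\rm F}^2\ge\sum_cF_{cc}^2F_{cc}'^2\ge\sum_cE[(q_c-x_c^2)(q'_c-x_c'^2)\mid\Pi].$$
Subtract the expectation of this from $E\langle U,U'\rangle^2=\sum_c\bar q_c\bar q_c'$ and use (6). We obtain
$$E\big(E[\langle U,U'\rangle\mid\Pi]\big)^2\le\sum_cE[x_c^2q'_c+x_c'^2q_c]. \tag{7}$$

*Step 2: one coordinate.* Put
$$D_c={\rm KL}(P_{U_c|\Pi,U_{<c}}\|P_{U_c})+{\rm KL}(P_{U'_c|\Pi,U'_{>c}}\|P_{U'_c}),$$
and drop the index $c$. The Cauchy–Schwarz inequality and $\int(\sqrt{dP_1}-\sqrt{dP_0})^2\le{\rm KL}(P_1\|P_0)$ give
$$(E_1f-E_0f)^2\le2\,{\rm KL}(P_1\|P_0)\,(E_1f^2+E_0f^2).$$
Taking $f(t)=t$ and $f(t)=t^2$ shows that $x^2$ and $(q-\bar q)^2$ are both at most $2D(q+\bar q)$. This has three consequences, which hold equally for the primed quantities:

- always $x^2\le4D$;
- if $q\le2v$, then $x^2\le6vD$ and $(q-\bar q)^2\le6vD$;
- if $q>2v$, then $q-\bar q\ge q/2$ and $q\le12D$.

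Let $\Xi=(q-\bar q)(q'-\bar q')$. If $q\le2v$ or $q'\le2v$, then $x^2q'\le8vD$. Otherwise $x^2q'\le qq'\le4\Xi$. Hence $x^2q'\le8vD+4\Xi_+$.

By (6), $E\Xi=0$, so $E\Xi_+=E\Xi_-$. Suppose $\Xi<0$, say with $q'<\bar q'\le v$. If $q>2v$, then $|\Xi|\le qv\le12vD$. If $q\le2v$, then $|\Xi|\le6vD$. Thus $\Xi_-\le12vD$, and $E[x^2q']\le56v\,ED$. The same bound holds for $E[x'^2q]$.

*Step 3: summation.* Replacing the marginals $P_{U_c}$ and $P_{U'_c}$ in $D_c$ by the factors of $\mathsf P$ and $\mathsf P'$ can only increase $ED_c$. Sum over $c$ by the chain rule and use (7). ∎

We now extend this to a stream by splitting time at every dyadic scale. Multiscale splittings are also used for multi-pass lower bounds by Lovett and Zhang (2023).

Fix a smooth $\eta:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ with $\eta(0)=1$. Fix a smooth $\varphi$ supported in $(-1,1)^d$ with $\sum_{c\in\mathbb Z^d}\varphi^2(\cdot-c)=1$. Let $1\le M_0\le M\le K\le n^2$, and take $M_0$ disjoint cubes of volume $1/M$ with centers $x_\omega$. Define
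$$\eta_\omega(x)=\eta\big(M^{1/d}(x-x_\omega)\big),\qquad \phi_{\omega c}(x)=\eta_\omega(x)\,\varphi(K^{1/d}x-c),$$
$$\Gamma_\omega(x,x')=\sum_c\phi_{\omega c}(x)\phi_{\omega c}(x').$$
If $\beta=\infty$, take instead $M=M_0=1$ and $\eta_1\equiv1$. Note that $\Gamma_\omega(x,x)=\eta_\omega^2(x)$, and that only $O(K)$ of the $\phi_{\omega c}$ are nonzero on $[0,1]^d$.

**Lemma 8.** Let $X_i$ be uniform on $[0,1]^d$ and $e_i$ standard normal, all independent. Put
$$Z_\omega=\sum_{i<j\le n}\Gamma_\omega(X_i,X_j)e_ie_j .$$
Let $T$ be the final summary of a deterministic algorithm with resources $(S,B,p)$, $S\ge\log n$, that reads the pairs $(X_i,e_i)$. Then
$$\sum_\omega E\big(E[Z_\omega\mid T]\big)^2\lesssim\mathcal I:=\min\Big\{\frac{M_0n^2}{KM},\ \ \frac{M_0nB}{KM}+pS\,\frac nK\Big(1+\frac nK\Big)\log^4n\Big\}.$$

*Proof.* We have $|\Gamma_\omega|\le1$ and $E\,\Gamma_\omega^2(X_1,X_2)\lesssim1/(KM)$. The summands of $Z_\omega$ are orthogonal, which gives the first bound. For the same reason, pairs within a chunk contribute $O(M_0nB/(KM))$.

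*Decomposition.* For each $l\ge0$ with $2^lB<n$, cut the stream into intervals $I_1,I_2,\dots$ of $2^l$ chunks, the last possibly shorter. Any two indices in different chunks lie in $I_{2k-1}$ and $I_{2k}$ for exactly one $(l,k)$.

Also split $\mathbb Z^d$ into its $2^d$ classes modulo 2. Within a class, the functions $\phi_{\omega c}$ have disjoint supports, each of volume at most $2^d/K$. Fix $l$ and a class. Their contribution to $Z_\omega$ is $\sum_kZ_{k\omega}$, where
$$Z_{k\omega}=\sum_cU_{\omega c}U'_{\omega c},\qquad U_{\omega c}=\sum_{i\in I_{2k-1}}e_i\phi_{\omega c}(X_i),\qquad U'_{\omega c}=\sum_{i\in I_{2k}}e_i\phi_{\omega c}(X_i).$$

Let $\Pi$ be as in Lemma 1 for these intervals. It contains $T$, so by Jensen's inequality it suffices to condition on $\Pi$. For $k\ne k'$, conditional independence gives
$$E\big\{E[Z_{k\omega}\mid\Pi]\,E[Z_{k'\omega}\mid\Pi]\big\}=E[Z_{k\omega}Z_{k'\omega}]=0 .$$
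The contributions of different $k$ therefore add.

*Truncation.* Fix $k$ and put $v=2^{d+l}B/K$. Each $U_{\omega c}$ has variance at most $v$ and satisfies $Ee^{tU_{\omega c}}\le e^{vt^2}$ for $|t|\le1$. Hence $E\exp(|U_{\omega c}|/\sqrt{1+v})\le2e$. With $a=6\sqrt{1+v}\,\log n$, it follows that
$$E[U_{\omega c}^2;\,|U_{\omega c}|>a]\lesssim(1+v)n^{-3}.$$

Replace by zero every coordinate of $U$ or $U'$ that exceeds $a$ in absolute value. Flipping the signs of the $e_i$ in one support and one interval changes the sign of one coordinate only. So the truncated coordinates are centered and uncorrelated, and the truncation errors in different products are orthogonal. Summed over $\omega$, the mean squared change in $Z_{k\omega}$ is $O(Kv(1+v)n^{-3})$, which is $O(v(1+v))$.

*Information.* Let $n'\le n$ be the number of observations in $I_{2k-1}$. Let $\mathsf P$ be the law of the truncated vector $U$ when this number is instead Poisson with mean $n'$. Since the supports are disjoint, $\mathsf P$ is a product measure. A Poisson variable equals its mean $n'$ with probability at least $1/(3\sqrt{n'})$, so $P_U\le3\sqrt n\,\mathsf P$. By Lemma 1,
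$$E\,{\rm KL}(P_{U|\Pi}\|\mathsf P)=I(U;\Pi)+{\rm KL}(P_U\|\mathsf P)\le2pS+\log(3\sqrt n)\lesssim pS.$$
The same holds for $U'$.

Apply Lemma 7 to each $\omega$. Divergence from a product measure is at least the sum of the divergences of its blocks of coordinates. Therefore
$$\sum_\omega E\big(E[Z_{k\omega}\mid\Pi]\big)^2\lesssim v(1+v)\,pS\log^2n .$$
There are at most $n/(2^lB)$ values of $k$, and $v\lesssim n/K$. So each level and class contributes $O(pS(n/K)(1+n/K)\log^2n)$. Minkowski's inequality over the $O(\log n)$ levels and classes completes the proof. ∎

### D. Proof of Theorem 4

We first record when the mean is irrelevant.

**Fact.** Suppose $\kappa\le1+\mu$. Then $n^{-1/\kappa}$, the second term of $r_n$ and the first entry of $\rho(0)$ are at most $n^{-1/(2+\mu)}$. The first entry of $\rho(\mu)$ is at most $\delta_0=\max\{n^{-1/(2+\mu)},S^{-1/\mu}\}$.

The first claim follows by comparing exponents. The second follows from $n^2S\ge\delta_0^{-(4+3\mu)}$ and $2+\mu+2\kappa\le4+3\mu$.

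Below, $\nu=0$ for the pointwise loss and $\nu=\mu$ for the integrated loss.

#### D.1 Lower bounds

Let $X$ be uniform and $\varepsilon$ normal. Given a small $\delta>0$, choose $M\asymp\delta^{-\mu}$ with $M^{1/d}$ an integer. For the pointwise loss, take $M_0=1$ cube, centered at $x_0$. For the integrated loss, take $M_0=M$ cubes tiling $[0,1]^d$. Thus $M_0\asymp\delta^{-\nu}$. For $s\in[0,1]^{M_0}$, put
$$V_s=1+\delta\sum_\omega(1-s_\omega)\eta_\omega^2 .$$
If the constant in the choice of $M$ is small enough, then $V_s\in\mathcal H^\beta(L)$.

Given an estimate $\widehat V$, define $\widehat s_\omega$ according to the loss as
$$1-\frac{\widehat V(x_0)-1}\delta\qquad\text{or}\qquad1-\frac{\int(\widehat V-1)\eta_\omega^2}{\delta\int\eta_\omega^4},$$
clipped to $[0,1]$. In both cases,
$$\text{squared loss}\gtrsim\frac{\delta^2}{M_0}\sum_\omega(\widehat s_\omega-s_\omega)^2. \tag{8}$$
Let the $s_\omega$ be i.i.d. with density $f_0(t)=2\sin^2(\pi t)$, which has Fisher information $4\pi^2$.

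**The two standard terms.** Take $m=0$. The Fisher information of the whole sample about $s_\omega$ is $O(n\delta^2/M)$. With $\delta=n^{-1/(2+\mu)}$, the van Trees inequality (Gill and Levit 1995) gives $E(\widehat s_\omega-s_\omega)^2\gtrsim1$. By (8), the risk is $\gtrsim n^{-1/(2+\mu)}$.

For the integrated loss with $\beta<\infty$, choose $\delta\asymp S^{-1/\mu}$ so that $M\ge8(S+2)$. The Varshamov–Gilbert bound gives $2^{S+2}$ functions $V_s$, with binary $s$, at mutual $L_2$ distance $\gtrsim\delta$. For each seed, the algorithm has at most $2^S$ outputs. So three quarters of these functions are at distance $\gtrsim\delta$ from every output, and $\mathfrak R_{\rm int}\gtrsim S^{-1/\mu}$.

By the Fact, this proves (i) if $\kappa\le1+\mu$.

**The terms due to the mean.** Let $\kappa>1+\mu$. For a large constant $A$ and a small constant $c_1$, put
$$\delta=(\log n)^{-A}\max\{n^{-2/(2+\mu+\kappa)},\ \rho(\nu)\},\qquad K=c_1(\delta\log^2n)^{-\kappa}.$$
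Then $M\le K\le n^2$. Up to powers of $\log n$ that do not depend on $A$, the ratio $\delta^2\mathcal I/M_0$ is at most
$$\min\big\{n^2\delta^{2+\mu+\kappa},\ \ nB\delta^{2+\mu+\kappa}+npS\delta^{2+\nu+\kappa}+n^2pS\delta^{2+\nu+2\kappa}\big\}.$$
So for large $A$,
$$\delta^2\mathcal I\le M_0. \tag{9}$$

Let $\xi_{\omega c}$, $\zeta_i$ and $e_i$ be independent standard normal variables. Generate
$$m=\sum_{\omega,c}\sqrt{\delta s_\omega}\,\xi_{\omega c}\phi_{\omega c},\qquad Y_i=m(X_i)+\sqrt{V_s(X_i)-1}\,\zeta_i+e_i .$$
Given $(s,\xi)$, this is model (1) with normal errors and variance function $V_s$.

At most $2^d$ of the $\phi_{\omega c}$ are nonzero at any point, and $K\ge M$. So the Hölder norm of $m$ is $O(\sqrt\delta\,K^{\alpha/d}\max|\xi_{\omega c}|)$. For small $c_1$, we therefore have $m\in\mathcal H^\alpha(L)$ on the event $\mathcal E=\{\max|\xi_{\omega c}|\le\log n\}$. Also $P(\mathcal E)\to1$.

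Given $s$ and the design, the vector $Y-e$ is centered Gaussian. Its variances $\delta\sum_\omega\eta_\omega^2(X_i)$ do not depend on $s$. Its covariances are $\delta\sum_\omega s_\omega\Gamma_\omega(X_i,X_j)$ for $i\ne j$. So $s$ can be seen only through correlations between different observations. We isolate these by Gaussian interpolation, in the spirit of the second-order reduction of Raz and Tal (2019).

Fix the design and the seed, and put $\Psi(y)=E\,\widehat s_\omega(y+e)$, where $\widehat s_\omega$ is viewed as a function of the responses. The function $\Psi$ has bounded derivatives of all orders, and
$$\partial_i\partial_j\Psi(y)=E[\widehat s_\omega(y+e)\,e_ie_j]\qquad(i\ne j).$$
For a centered Gaussian vector whose covariance matrix $\Sigma$ is affine in a parameter, the derivative of $E\Psi$ in that parameter is $\frac12\sum_{i,j}\dot\Sigma_{ij}E\,\partial_i\partial_j\Psi$. Apply this to $Y-e$ and average over the design and the seed. Since $EZ_\omega=0$,
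$$\frac\partial{\partial s_\omega}E[\widehat s_\omega\mid s]=\delta\,E[(\widehat s_\omega-s_\omega)Z_\omega\mid s].$$

Let $\mathcal F$ be generated by $s$, $\xi$, $\zeta$, the seed and the final summary. Then $\widehat s_\omega-s_\omega$ is $\mathcal F$-measurable. Integrating by parts against $f_0$, which vanishes at $0$ and $1$, gives
$$1=E\Big[(\widehat s_\omega-s_\omega)\Big\{\frac{f_0'}{f_0}(s_\omega)+\delta\,E[Z_\omega\mid\mathcal F]\Big\}\Big]. \tag{10}$$

Given $s$, $\xi$, $\zeta$ and the seed, each $Y_i$ is a fixed function of $(X_i,e_i)$. So the algorithm becomes a deterministic algorithm with the same resources that reads the pairs $(X_i,e_i)$. By Lemma 8 and (9),
$$\delta^2\sum_\omega E\big(E[Z_\omega\mid\mathcal F]\big)^2\lesssim M_0 .$$
Sum (10) over $\omega$ and apply the Cauchy–Schwarz inequality. This yields
$$\frac1{M_0}\sum_\omega E(\widehat s_\omega-s_\omega)^2\gtrsim1 .$$
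Each squared error is at most $1$, so the bound persists when the expectation is restricted to $\mathcal E$. By (8), the worst-case root mean square error is $\gtrsim\delta$. This proves (i).

#### D.2 Upper bounds

Let $\delta$ be the rate claimed in (ii) or (iii). Let $M$ and $K$ be the largest powers of $2^d$ with
$$M\le\max\{1,\ \delta^{-\mu}/\log^4n\},\qquad K\le\max\{M,\ \delta^{-\kappa}/\log^4n\}.$$
The first three terms in both bounds of Theorem 3 are then $\lessapprox\delta^2$, and $K\le n^2$.

For the pointwise loss, treat the window containing $x_0$ with $S_0=S$ bits. For the integrated loss, treat all windows in parallel with $S_0=S/M$ bits each. In both cases $S_0\ge\log^4n$ and $S_0\ge S\delta^\nu$. Put $R=p\lfloor S_0/\log^3n\rfloor$.

If $K=M$, Theorem 3(i) gives the result. Otherwise $K\le\delta^{-\kappa}/\log^4n$. In case (iii), this implies $K\le n/\log^3n$ and $K^2/(Rn^2)\lessapprox\delta^2$, so Theorem 3(i) again suffices.

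Now consider (ii) with $\alpha\le1$ or a uniform design. Since $\delta\ge\rho(\nu)$, one of the following holds.

- *$KM/(nB)\le\delta^2$.* Use close pairs with $\tau=\max(B,2)$.
- *$K/(Rn)\lessapprox\delta^2$.* Use close pairs with $\tau=\min(n,2K,2RM)$. Since $\delta\ge r_n$,
$$\frac{KM}{n\tau}\le\frac{KM}{n^2}+\frac Mn+\frac K{Rn}\lessapprox\delta^2 .$$
- *$K^2/(Rn^2)\lessapprox\delta^2$.* If $K\le n/\log^3n$, use the multilevel estimator. If not, the previous case applies.

Each choice fits in $S_0$ bits by Theorem 3. Finally, if $d\le2$ and $\alpha>1$, then $\kappa<1$, and (ii) follows from (iii) and the Fact. ∎

### E. Proofs of Corollaries 5 and 6

Under the conditions of Corollary 5, $\rho(0)\approx n^{-1/(1+\kappa)}$, which exceeds $n^{-1/\kappa}$. The second term of $r_n$ is at most $\max\{n^{-1/(2+\mu)},n^{-1/\kappa}\}$. So parts (i) and (iii) of Theorem 4 agree and give the stated rate.

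The rows of Corollary 6 correspond to $\kappa\le1+\mu$, $1+\mu<\kappa\le2+\mu$ and $\kappa>2+\mu$. For $B=1$, the third entry of $\rho$ exceeds $r_n$ by a power of $n$. One of the other two entries is $\lesssim r_n$ exactly when
$$S\gtrsim\min\{r_n^{-(2+\nu+2\kappa)}/n^2,\ \ r_n^{-(2+\nu+\kappa)}/n\}.$$
The first expression is the smaller in the first two rows, and the second is the smaller in the last row. The integrated loss also requires $S\gtrsim r_n^{-\mu}$. Substituting $r_n$ gives the table. Necessity follows from Theorem 4(i). Sufficiency follows from (iii) in the first two rows, where $n^{-1/\kappa}\le r_n$, and from (ii) in the last. ∎
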